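\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\err}{\boldsymbol{\delta}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\G}{\mathcal{G}}

\title{Convergence of the mini-batch SIHT algorithm:\\
a counterexample and a short proof of a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mini-batch Stochastic Iterative Hard Thresholding (SIHT) algorithm
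minimizes a sum of $N$ functions under a sparsity constraint, using a fixed
number of them at each step. The main theorem of Damadi and Shen states that,
when this number satisfies an explicit lower bound, the function values form a
supermartingale and converge with probability one. We show that the theorem is
false as stated. A strongly convex quadratic problem in two variables meets all
of its hypotheses, yet the function values increase in expectation and fail to
converge with probability one. We then prove both conclusions with one change,
a larger lower bound on the mini-batch size. The proof is short and needs
neither a variance formula nor a martingale convergence theorem, because it
shows that the function value is nonincreasing along every sample path. Our
bound is a fixed fraction of $N$, and we prove that every valid bound must also
grow linearly in $N$.
\end{abstract}

\section{Introduction}

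The problem studied in this paper is
\[
(\mathrm{P}):\qquad
\min\ f(\x):=\frac1N\sum_{i=1}^N f^{(i)}(\x)
\quad\text{s.t.}\quad
\x\in C_s:=\{\x\in\R^n:\|\x\|_0\le s\},
\]
where $N\ge2$ and $1\le s<n$. The data are absorbed into the functions
$f^{(i)}$. Iterative Hard Thresholding (IHT) \cite{BD,BE} alternates a gradient
step with a projection $H_s$ onto $C_s$. Its mini-batch version,
Algorithm~\ref{alg}, replaces the gradient by an average of $b$ individual
gradients.

Damadi and Shen \cite{DS} analyze Algorithm~\ref{alg} when $f$ is bounded
below, is restricted strongly smooth with modulus $L_s$, and satisfies a growth
condition with a constant $c$. These assumptions are stated in
Section~\ref{sec:def}. Put
\[
\theta:=L_s\gamma\in(0,1),\qquad \kappa:=\frac cN-1 .
\]
Their main result \cite[Theorem 4]{DS}\footnote{Numbers of statements in
\cite{DS} refer to the arXiv version.} asserts that $f(\X^k)$ is a
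supermartingale and converges with probability one whenever
\begin{equation}\label{eq:old}
b\ \ge\ \frac{N}{1+\frac{1-\theta}{1+\theta}\,\frac{N-1}{\kappa}} .
\end{equation}
It rests on an expected descent inequality \cite[Theorems 2 and 3]{DS}.

Our aim was a simpler proof of this result. \emph{We do not prove it at its
stated strength, and no such proof exists: under \eqref{eq:old} the descent
inequality, the supermartingale property and the convergence can all fail.} The
reason is that thresholding chooses its coordinates after seeing the
mini-batch. A rare mini-batch can evict a good coordinate, and the other
mini-batches need not make up for the loss. We therefore control the worst
mini-batch instead of the average one. This repairs the theorem and also
shortens the argument.

\subsection*{Summary of Contributions}
\begin{itemize}
\item We give an explicit counterexample to \cite[Theorems 2, 3 and 4]{DS}
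(Theorem~\ref{thm:counter}).
\item We prove the conclusions of \cite[Theorems 3 and 4]{DS}, for the same
algorithm, assumptions and step sizes, when \eqref{eq:old} is replaced by
\begin{equation}\label{eq:new}
b\ \ge\ \frac{N}{1+\big(\frac{1-\theta}{4-\theta}\big)^2\frac1\kappa}.
\end{equation}
Descent and convergence then hold on every sample path
(Theorems~\ref{thm:descent} and~\ref{thm:conv}).
\item We show that no such theorem can hold unless
\begin{equation}\label{eq:nec}
b\ \ge\ \frac{N}{1+\big(\frac{1-\theta}{\theta}\big)^2\frac1\kappa}
\end{equation}
(Theorem~\ref{thm:nec}). For fixed $\theta$ and $\kappa$, the order of
\eqref{eq:new} in $N$ is therefore optimal.
\item We recover the inequality of \cite[Theorem 2]{DS}, with its original
constants and mini-batch size, at points where the selected coordinates do not
depend on the mini-batch (Proposition~\ref{prop:fixed}).
\end{itemize}

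\begin{algorithm}[t]
\caption{Mini-batch SIHT \cite{DS}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\X^0=\x^0\in C_s$, a step size $0<\gamma<1/L_s$, an integer
$1\le b\le N$.
\FOR{$k=0,1,\dots$}
\STATE Draw $B^k$ uniformly among the $b$-element subsets of $\{1,\dots,N\}$,
independently of the past.
\STATE Form $\G(\X^k,B^k):=\frac1b\sum_{i\in B^k}\nabla f^{(i)}(\X^k)$.
\STATE Choose $\X^{k+1}\in H_s\big(\X^k-\gamma\,\G(\X^k,B^k)\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Related work}

The StoIHT algorithm \cite{NNW} samples one summand per step and is analyzed
under restricted strong convexity. Variance-reduced hard thresholding \cite{SL}
computes a full gradient periodically, and the HSG-HT algorithm \cite{ZYF}
enlarges the mini-batch as it runs. Without convexity, Xu, Jin and Yang
\cite{XJY} use large or growing mini-batches for nonconvex regularizers.
Bergamaschi et al.\ \cite{BCKR} obtain almost sure convergence for a modified
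method with clipped steps and an acceptance test. The closest work is
\cite{DS}, whose setting we keep. We know of no other proof of its main theorem
and of no earlier correction.

Several of our ingredients are known. Comparing the projection with a feasible
competitor is the standard way to prove descent for IHT \cite{BE}, and
Patterson, Eldar and Keidar \cite{PEK} treat inexact gradients with
square-summable errors in this way. Descent by the squared gradient on the
current support appears in \cite[Corollary 1]{DSgrad}, and
Inequality~\eqref{eq:basic} below is a version of \cite[Lemma 3]{DS}. Bounding
the discarded coordinates by the entering ones is a device used by Jain, Tewari
and Kar \cite{JTK}. The worst-case bound on a sample average is due to
Samuelson \cite{Sam} for $b=1$; for general $b$ see Mallows and Richter
\cite{MR}. Gradient methods with relative errors are classical \cite{Pol}, and
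the growth condition of \cite{DS} is a coordinatewise relative of the strong
growth condition \cite{SLR}. What we add is the combination of these tools into
a pathwise proof, together with the counterexamples. Everything we use is
proved in Appendix~\ref{app}.

\section{Definitions}\label{sec:def}

The norm $\|\cdot\|$ is Euclidean. A subscript $I$ restricts a vector or a
gradient to the indices in $I$.

\begin{definition}[Restricted Strong Smoothness (RSS)]
The function $f$ is $L_s$-RSS if
\[
f(\y)\le f(\x)+\langle\nabla f(\x),\y-\x\rangle+\tfrac{L_s}{2}\|\y-\x\|^2
\qquad\text{for all }\x,\y\in C_s .
\]
\end{definition}

\begin{definition}[The HT operator]
$H_s(\uu)$ is the set of points of $C_s$ nearest to $\uu$. For $\x\in C_s$,
$\mathcal I_s^{\x}$ denotes any set of $s$ indices containing the support of
$\x$.
\end{definition}

If $\y\in H_s(\uu)$ and $J=\mathcal I_s^{\y}$, then $\y_J=\uu_J$, and
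$|u_j|\ge|u_l|$ for all $j\in J$ and $l\notin J$. Ties in Algorithm~\ref{alg}
may be broken by any rule that does not look at future mini-batches.

\begin{definition}[The assumptions of \cite{DS}]\leavevmode
\begin{itemize}
\item[(A1)] Each $f^{(i)}$ is $C^1$, $f$ is $L_s$-RSS, and $0<\gamma<1/L_s$.
\item[(A2)] For all $\x\in\R^n$ and every random index set $\mathcal J$ with
$|\mathcal J|\le s$,
\[
\E_{\mathcal J}\sum_{i=1}^N\|\nabla_{\mathcal J}f^{(i)}(\x)\|^2
\le c\,\E_{\mathcal J}\|\nabla_{\mathcal J}f(\x)\|^2 .
\]
\item[(A3)] $f$ is bounded below.
\end{itemize}
\end{definition}

We take $c\ge N$. This loses nothing: by the Cauchy--Schwarz inequality, $c<N$
forces all the gradients to vanish, and then $c=N$ works as well. The
mini-batch size enters our results only through
\[
\rho:=\sqrt{\kappa\,\frac{N-b}{b}} .
\]
Conditions \eqref{eq:old}, \eqref{eq:new} and \eqref{eq:nec} are equivalent,
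respectively, to
\begin{equation}\label{eq:rho}
\rho^2\le(N-1)\frac{1-\theta}{1+\theta},\qquad
\rho\le\frac{1-\theta}{4-\theta},\qquad
\rho\le\frac{1-\theta}{\theta}.
\end{equation}
When $\kappa=0$ we read them in this form.

\section{Results}

The first subsection shows that every mini-batch gradient has relative error at
most $\rho$ in each coordinate. The second shows that hard thresholding
tolerates such errors, which gives the corrected theorem. The third explains
why the mini-batch size had to change.

\subsection{Pathwise results for sample average}

We begin with two classical facts about the average of $b$ out of $N$ numbers.

\begin{lemma}\label{lem:avg}
Let $t_1,\dots,t_N\in\R$ have mean $\bar t$ and variance
$v=\frac1N\sum_i t_i^2-\bar t^{\,2}$. For $|B|=b$ let
$t_B=\frac1b\sum_{i\in B}t_i$. Then
\[
(t_B-\bar t)^2\le\frac{N-b}{b}\,v\quad\text{for every }B,
\qquad\text{and}\qquad
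\E_B(t_B-\bar t)^2=\frac{N-b}{b\,(N-1)}\,v .
\]
\end{lemma}

The second formula is the scalar form of \cite[Theorem 1]{DS}, and we need it
only for Proposition~\ref{prop:fixed}. The convergence proof uses the first,
applied to one coordinate of the individual gradients at a time.

\begin{corollary}\label{cor:rel}
Under (A2), for every $\x$, every $B$ with $|B|=b$, and every coordinate $j$,
\begin{equation}\label{eq:rel}
|\G_j(\x,B)-\nabla_jf(\x)|\le\rho\,|\nabla_jf(\x)| .
\end{equation}
\end{corollary}

Since \eqref{eq:rel} holds for all $B$ and $j$ at once, it does not matter how
the selected coordinates depend on the mini-batch.

\subsection{Pathwise results for Hard Thresholding operator}

The next lemma describes one thresholded step along an arbitrary vector $\g$.
Its first inequality isolates the effect of the gradient error. Its second
shows that the squared length of the step absorbs an error that is small
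relative to $\g$ in each coordinate.

\begin{lemma}\label{lem:ht}
Assume (A1). Let $\x\in C_s$, $\g\in\R^n$ and $\y\in H_s(\x-\gamma\g)$. Put
$I=\mathcal I_s^{\x}$, $\dd=\y-\x$ and $\err=\g-\nabla f(\x)$. Then
\begin{align}
f(\y)&\le f(\x)-\frac\gamma2\|\g_I\|^2-\frac{1-\theta}{2\gamma}\|\dd\|^2
-\langle\err,\dd\rangle,\label{eq:basic}\\
\sum_{j=1}^n|g_j|\,|d_j|&\le\frac{3}{2\gamma}\|\dd\|^2 .\label{eq:absorb}
\end{align}
\end{lemma}

Combining this with Corollary~\ref{cor:rel} gives descent for each individual
mini-batch.

\begin{theorem}\label{thm:descent}
Assume (A1), (A2) and \eqref{eq:new}. Then
$\eta:=1-\theta-\frac{3\rho}{1-\rho}\ge0$. For every $\x\in C_s$ with
$I=\mathcal I_s^{\x}$, every $B$ with $|B|=b$, and every
$\y(B)\in H_s(\x-\gamma\G(\x,B))$,
\begin{equation}\label{eq:path}
f(\y(B))\le f(\x)-\frac\gamma2\|\G_I(\x,B)\|^2
-\frac{\eta}{2\gamma}\|\y(B)-\x\|^2 .
\end{equation}
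Consequently, with $J(B)=\mathcal I_s^{\y(B)}$,
\begin{equation}\label{eq:mean}
\E_Bf(\y(B))\le f(\x)-\frac\gamma2\|\nabla_If(\x)\|^2
-\frac\gamma2\,\eta(1-\rho)^2\,\E_B\|\nabla_{J(B)}f(\x)\|^2 .
\end{equation}
\end{theorem}

Inequality~\eqref{eq:mean} has the form of \cite[Theorem 2]{DS}, with a
different nonnegative coefficient in the last term. Dropping that term gives
exactly the conclusion of \cite[Theorem 3]{DS}. The corrected main theorem
follows at once.

\begin{theorem}\label{thm:conv}
Assume (A1)--(A3) and \eqref{eq:new}, and let $(\X^k)$ be generated by
Algorithm~\ref{alg}. Then $(f(\X^k))_{k\ge0}$ is a bounded supermartingale. On
every sample path, and hence with probability one, it is nonincreasing and
converges to a finite random variable $f^*$.
\end{theorem}

\begin{remark}
Assumption (A2) is restrictive. Wherever a partial derivative of $f$ vanishes,
the same partial derivative of every $f^{(i)}$ must vanish. For example, (A2)
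fails at $\x=0$ for the least squares terms $(x_1-1)^2$ and $(x_1+1)^2$. We keep
it as a hypothesis and do not rely on \cite[Remark 1]{DS} to supply $c$.
\end{remark}

\subsection{Negative results for small mini-batches}

Both counterexamples come from one family. Let $n=2$ and $s=1$, take weights
$w_1,\dots,w_N$ with mean $1$, and set
\begin{equation}\label{eq:family}
f(\x)=\tfrac12(x_1-1)^2+\tfrac12(x_2-1)^2,\qquad f^{(i)}=w_if,\qquad
\x^0=(1,0).
\end{equation}
Then $f\ge0$ and $L_s=1$, so $\theta=\gamma$. Since
$\nabla f^{(i)}=w_i\nabla f$, Assumption (A2) holds for any $c\ge\sum_iw_i^2$.
It holds for each index set separately, so the way a random set $\mathcal J$ is
generated is irrelevant. The starting point is a global minimizer of (P), with
$f(\x^0)=\frac12$.

\begin{theorem}\label{thm:counter}
In \eqref{eq:family} take $N=21$, $w_1=3$, $w_2=\dots=w_{21}=0.9$, $c=25.2$,
$\gamma=\frac12$ and $b=1$. Then (A1)--(A3) and \eqref{eq:old} hold, but
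\[
\E f(\X^1)=f(\x^0)+\tfrac1{168}.
\]
With probability one, $f(\X^k)=\frac58$ for infinitely many $k$ and
$f(\X^k)<0.54$ for infinitely many $k$. Hence Theorems 2, 3 and 4 of \cite{DS}
are false as stated.
\end{theorem}

Every $f^{(i)}$ in this example is strongly convex, and no ties occur in the
thresholding. The same mechanism works for every mini-batch size below the
bound \eqref{eq:nec}.

\begin{theorem}\label{thm:nec}
Let $N\ge2$, $c>N$, $\theta\in(0,1)$, and let $b\ge1$ violate \eqref{eq:nec}.
Then there are weights for which \eqref{eq:family} satisfies (A1)--(A3) with
these parameters, $\E f(\X^1)>f(\x^0)$, and with probability one $f(\X^k)$ has
no finite limit.
\end{theorem}

For fixed $\theta$ and $\kappa$, the right side of \eqref{eq:old} stays bounded
as $N\to\infty$, whereas those of \eqref{eq:new} and \eqref{eq:nec} are
proportional to $N$. The sufficient and necessary thresholds for $\rho$ in
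\eqref{eq:rho} differ by the factor $(4-\theta)/\theta$, which is at most $7$
for $\theta\ge\frac12$.

Our last result identifies what \eqref{eq:old} does guarantee.

\begin{proposition}\label{prop:fixed}
Assume (A1) and (A2). Let $\x\in C_s$, $I=\mathcal I_s^{\x}$ and
$\y(B)\in H_s(\x-\gamma\G(\x,B))$. Suppose that $\mathcal I_s^{\y(B)}=J$ is the
same set for all $B$. Then
\[
\E_Bf(\y(B))\le f(\x)-\frac\gamma2\|\nabla_If(\x)\|^2
-\frac\gamma2\Big(1-\theta-(1+\theta)\frac{\rho^2}{N-1}\Big)
\|\nabla_Jf(\x)\|^2 .
\]
The factor in parentheses is nonnegative exactly when \eqref{eq:old} holds.
\end{proposition}

\begin{remark}
This is the inequality of \cite[Theorem 2]{DS} with its constant expanded. Its
proof uses the bound
$\E_B\|\err_J\|^2\le\frac{\rho^2}{N-1}\E_B\|\nabla_Jf(\x)\|^2$, where
$\err=\G(\x,B)-\nabla f(\x)$. That bound is true for a fixed $J$, but not for
the set selected by thresholding. At the starting point of
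Theorem~\ref{thm:counter}, its left side is $\frac4{21}$ and its right side is
$\frac1{105}$. The ratio is $20=N-1$, the full gap between the two formulas of
Lemma~\ref{lem:avg}.
\end{remark}

\section{Conclusion}

The mini-batch size proposed in \cite{DS} does not guarantee descent or
convergence of the SIHT function values. The larger size \eqref{eq:new}
guarantees both on every sample path, by a short deterministic argument. Under
these assumptions a mini-batch containing a fixed fraction of the data cannot
be avoided. We have not determined the exact threshold between \eqref{eq:nec}
and \eqref{eq:new}.

\appendix
\section{Proofs}\label{app}

\subsection{The corrected theorem}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Subtracting the mean, we may assume $\bar t=0$, so that $\sum_it_i^2=Nv$. Let
$z_i=1$ for $i\in B$ and $z_i=0$ otherwise. Then
$b\,t_B=\sum_i(z_i-\frac bN)t_i$ and $\sum_i(z_i-\frac bN)^2=\frac{b(N-b)}N$.
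The Cauchy--Schwarz inequality gives $b^2t_B^2\le b(N-b)v$, which is the first
claim.

For the second, $\E z_i=\frac bN$, $\E z_iz_l=\frac{b(b-1)}{N(N-1)}$ for
$i\ne l$, and $\sum_{i\ne l}t_it_l=-Nv$. Hence
$b^2\,\E t_B^2=bv-\frac{b(b-1)}{N-1}v=\frac{b(N-b)}{N-1}v$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rel}]
Take $t_i=\nabla_jf^{(i)}(\x)$, so that $\bar t=\nabla_jf(\x)$. Assumption (A2)
with $\mathcal J=\{j\}$ says that $v\le\kappa\,\bar t^{\,2}$. Now apply the
first claim of Lemma~\ref{lem:avg}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ht}]
Let $\uu=\x-\gamma\g$. The vector that equals $\uu$ on $I$ and zero elsewhere
lies in $C_s$, so it is no closer to $\uu$ than $\y$ is. Since $\x$ vanishes
off $I$, this says
$\|\dd+\gamma\g\|^2\le\gamma^2\|\g\|^2-\gamma^2\|\g_I\|^2$, that is,
\[
\langle\g,\dd\rangle\le-\frac\gamma2\|\g_I\|^2-\frac1{2\gamma}\|\dd\|^2 .
\]
Inserting this into the RSS inequality
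$f(\y)\le f(\x)+\langle\g-\err,\dd\rangle+\frac\theta{2\gamma}\|\dd\|^2$ gives
\eqref{eq:basic}.

Next let $J=\mathcal I_s^{\y}$ and $D=I\setminus J$. Then
\begin{equation}\label{eq:step}
\dd_J=-\gamma\g_J,\qquad \dd_D=-\x_D,\qquad d_j=0\ \text{ for }j\notin J\cup D.
\end{equation}
Thus $\|\dd\|^2=p^2+q^2$, where $p=\gamma\|\g_J\|$ and $q=\|\x_D\|$. The sets
$D$ and $J\setminus I$ have the same size, and $J$ holds the largest entries of
$\uu$ in absolute value. Therefore
\[
\|\uu_D\|\le\|\uu_{J\setminus I}\|=\gamma\|\g_{J\setminus I}\|\le p,
\qquad\text{so}\qquad
\gamma\|\g_D\|=\|\x_D-\uu_D\|\le p+q .
\]
By the Cauchy--Schwarz inequality on $D$,
\[
\gamma\sum_j|g_j||d_j|\le p^2+(p+q)q\le\tfrac32(p^2+q^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:descent}]
Condition \eqref{eq:new} reads $\rho(4-\theta)\le1-\theta$. This gives
$\rho<1$ and $3\rho\le(1-\theta)(1-\rho)$, so $\eta\ge0$. Apply
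Lemma~\ref{lem:ht} with $\g=\G(\x,B)$. By \eqref{eq:rel} we have
$|g_j|\ge(1-\rho)|\nabla_jf(\x)|$, and hence
$|\delta_j|\le\frac\rho{1-\rho}|g_j|$ for every $j$. Now \eqref{eq:absorb}
yields
\[
|\langle\err,\dd\rangle|\le\frac{3\rho}{1-\rho}\cdot\frac{\|\dd\|^2}{2\gamma},
\]
and \eqref{eq:basic} becomes \eqref{eq:path}.

To obtain \eqref{eq:mean}, average \eqref{eq:path} over $B$. The set $I$ is
fixed and $\E_B\g=\nabla f(\x)$, so $\E_B\|\g_I\|^2\ge\|\nabla_If(\x)\|^2$ by
Jensen's inequality. For each $B$, \eqref{eq:step} gives
$\|\dd\|\ge\gamma\|\g_{J(B)}\|\ge\gamma(1-\rho)\|\nabla_{J(B)}f(\x)\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
By \eqref{eq:path} and (A3), on every sample path
\[
f(\x^0)\ge f(\X^k)\ge f(\X^{k+1})\ge\inf f>-\infty\qquad(k\ge0).
\]
A bounded monotone sequence converges. Taking conditional expectations in the
middle inequality gives
$\E[f(\X^{k+1})\mid\X^0,\dots,\X^k]\le f(\X^k)$.
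\end{proof}

\subsection{The counterexamples}

In the family \eqref{eq:family}, a point $\x\in C_1$ has one entry equal to $0$.
Write its other entry as $1+e$, so that $f(\x)=\frac12(1+e^2)$. For a
mini-batch $B$ put $\lambda=\frac\gamma b\sum_{i\in B}w_i$. The two entries of
$\x-\gamma\G(\x,B)$ are
\begin{equation}\label{eq:dyn}
1+(1-\lambda)e\qquad\text{and}\qquad\lambda ,
\end{equation}
and $H_1$ keeps the one of larger absolute value. Let $e_k$ be the value of $e$
at $\X^k$, so that $e_0=0$. The mini-batches are independent and uniform on a
finite set, so with probability one each of them is drawn infinitely often.

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
We have $\sum_iw_i=21$ and $\sum_iw_i^2=25.2=c$. So (A1)--(A3) hold, with
$\kappa=\frac15$ and $\theta=\frac12$. The right side of \eqref{eq:old} is
$21/(1+\frac{100}3)=\frac{63}{103}<1=b$.

Suppose $e_k\in[0,\frac12]$.
\begin{itemize}
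\item If $B^k=\{1\}$, the entries \eqref{eq:dyn} are $1-\frac12e_k$ and
$\frac32$. Hence $e_{k+1}=\frac12$ and $f(\X^{k+1})=\frac58$.
\item Otherwise they are $1+0.55e_k$ and $0.45$. Hence
$e_{k+1}=0.55e_k\le0.275$ and $f(\X^{k+1})<0.54$.
\end{itemize}
By induction $e_k\in[0,\frac12]$ for all $k$, and with probability one both
cases occur infinitely often. Finally, $e_0=0$ gives
$\E f(\X^1)=\frac{20}{21}\cdot\frac12+\frac1{21}\cdot\frac58
=\frac12+\frac1{168}$.

Each of Theorems 2 and 3 of \cite{DS} would give $\E f(\X^1)\le f(\x^0)$, and
Theorem 4 of \cite{DS} would give convergence. The sequence is not a
supermartingale from any later index either, since a bounded supermartingale
converges with probability one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
The hypothesis says that $\rho>\frac{1-\theta}\theta$; in particular $b<N$. Let
$\sigma_i=1$ for $i\le b$ and $\sigma_i=-\frac b{N-b}$ for $i>b$. These numbers
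have mean $0$ and mean square $\frac b{N-b}$. Their mean on
$B_+=\{1,\dots,b\}$ is $1$, so their mean on some other mini-batch $B_-$ is a
negative number $-\sigma$. Choose $r$ with
\[
\frac{1-\theta}\theta<r<\min\Big\{\rho,\ \frac{2(1-\theta)}\theta\Big\},
\qquad r\sigma\ne1,
\]
and set $w_i=1+r\sigma_i$ and $\gamma=\theta$. The weights have mean $1$, and
$\sum_iw_i^2=N(1+\frac{r^2b}{N-b})\le N(1+\kappa)=c$. So (A1)--(A3) hold.

Write the values of $\lambda$ on $B_+$ and $B_-$ as $1+\alpha$ and $1-\beta$.
Then $\alpha=\theta(1+r)-1$ and $\beta=1-\theta+\theta r\sigma$, and the choice
of $r$ gives
\[
0<\alpha<1-\theta<\beta,\qquad\beta\ne1 .
\]
Two facts follow from \eqref{eq:dyn}.
\begin{itemize}
\item[(i)] At every step, $|e_{k+1}|$ equals $|1-\lambda||e_k|$ or
$|1-\lambda|$.
\item[(ii)] If $B^k=B_+$ and $|e_k|<1$, then $e_{k+1}=\alpha$, because
$|1-\alpha e_k|<1+\alpha$.
\end{itemize}
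Since $f\ge\frac12=f(\x^0)$ on $C_1$, fact (ii) with $k=0$ shows that
$\E f(\X^1)>f(\x^0)$.

Now take a sample path on which $B_+$ and $B_-$ both occur infinitely often,
and suppose that $f(\X^k)$ has a finite limit. Then $|e_k|\to\ell<\infty$.
Applying (i) along the occurrences of $B_+$ gives $\ell=\alpha\ell$ or
$\ell=\alpha$, so $\ell<1$. Then (ii) applies to all late occurrences of $B_+$
and forces $\ell=\alpha$. Applying (i) along the occurrences of $B_-$ now gives
$\alpha=\beta\alpha$ or $\alpha=\beta$. Both are impossible.
\end{proof}

\subsection{The case of a fixed selected set}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Use the notation of Lemma~\ref{lem:ht} with $\g=\G(\x,B)$, and put
$V=\E_B\|\err_J\|^2$. The sets $J$ and $D=I\setminus J$ are fixed and
$\E_B\err=0$. Hence \eqref{eq:step} gives
\[
-\E_B\langle\err,\dd\rangle=\gamma V,\qquad
\E_B\|\dd\|^2\ge\gamma^2\big(\|\nabla_Jf(\x)\|^2+V\big).
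\]
Averaging \eqref{eq:basic} and using $\E_B\|\g_I\|^2\ge\|\nabla_If(\x)\|^2$, we
get
\[
\E_Bf(\y(B))\le f(\x)-\frac\gamma2\|\nabla_If(\x)\|^2
-\frac\gamma2(1-\theta)\|\nabla_Jf(\x)\|^2+\frac\gamma2(1+\theta)V .
\]
Apply the second claim of Lemma~\ref{lem:avg} to each coordinate $j\in J$, with
$v\le\kappa\,|\nabla_jf(\x)|^2$ as in the proof of Corollary~\ref{cor:rel}. This
gives $V\le\frac{\rho^2}{N-1}\|\nabla_Jf(\x)\|^2$, and the inequality follows.
The last assertion is the first equivalence in \eqref{eq:rho}.
\end{proof}

\end{document}
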